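# Where integral control steers the proximal gradient method: from basis pursuit to nonnegative basis pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** I-ISTA is a proximal gradient method whose thresholds are generated by an integral controller with gain $k_i$ and leakage $\alpha$. We determine which solution of an underdetermined linear system it selects when these gains are small. The answer is governed by $T=(k_i/\alpha)\log(1/\alpha)$: asymptotically, the output minimizes a weighted $\ell_1$ norm whose weights are the state at time $T$ of an affine scaling flow. If nonnegative basis pursuit has a unique solution, there is a sharp threshold in $T$ above which I-ISTA converges exactly to that solution, although it imposes no sign constraint. The convergence is linear, and the support is identified in finitely many steps. For Gaussian matrices with fewer than half as many rows as columns, this regime typically misses every signal with a negative entry. Splitting the variables removes the obstruction.

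## 1 Introduction

The iterative shrinkage-thresholding algorithm (ISTA, [2]) computes sparse estimates by alternating gradient steps and soft thresholding. Constant thresholds leave a bias in the estimate. To remove it, Cerone, Fosson, Re and Regruto [1] drive the thresholds with a leaky integrator of the gradient. They prove that the resulting method, I-ISTA, converges for a class of strongly convex costs. In simulations, it also recovers a sparse vector from compressed measurements.

For compressed measurements, a zero gradient does not determine the estimate. One would expect I-ISTA to select the solution of least $\ell_1$ norm, that is, to solve basis pursuit. However, the controller feeds a *signed* gradient into an *unsigned* threshold. Near a Lasso solution, the threshold of a positive component decays at rate $\alpha+k_i$, and that of a negative component at rate $\alpha-k_i$. We ask what this asymmetry does to the limit.

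We give two main results.

1. For every least-squares problem, we identify the small-gain limit of the output as a function of $T=(k_i/\alpha)\log(1/\alpha)$ (Proposition 2). The selected solutions start at basis pursuit for $T=0$ and follow a monotone path as $T$ grows.
2. If nonnegative basis pursuit has a unique solution $x^\star$, this path reaches it at a finite $T^\star$. Above $T^\star$, I-ISTA with fixed small gains converges exactly to $x^\star$, and below $T^\star$ it does not (Proposition 3).

Neither result needs incoherence, restricted isometry or nondegeneracy. The second also covers the pure integrator $\alpha=0$.

Sec. 2 formulates the question, and Sec. 3 studies the flow behind the thresholds. The main results are proved in Sec. 4 and applied to sparse recovery in Sec. 5. Sec. 6 lists what remains open.

## 2 Problem Statement

Let $f(x)=\frac12\|Ax-y\|^2$, where $A\in\mathbb R^{m\times n}$ has rank $m$. The rank condition loses no generality, since projecting the data onto the range of $A$ leaves $\nabla f$ unchanged. Set $X=\{x:Ax=y\}$ and $R=\operatorname{range}A^\top$. Unmarked norms are Euclidean. Inequalities, absolute values, the positive and negative parts $[x]_\pm$ and the product $\odot$ are componentwise.

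I-ISTA is the recursion
$$
\begin{aligned}
x(k+1)&=\mathrm S_{\tau\lambda(k)}\big(x(k)-\tau\nabla f(x(k))\big),\\
\lambda(k+1)&=(1-\alpha)\lambda(k)+k_i\nabla f(x(k)).
\end{aligned}\tag{1}
$$
As in [1], $\mathrm S_b(z)=z-b\operatorname{sign}z$ if $|z|>b$, and $\mathrm S_b(z)=0$ otherwise. We keep this formula if a threshold becomes negative.

We fix $0<\tau\le\|A\|^{-2}$, any $x(0)$, and any $\lambda(0)=c>0$. Write $h=k_i$ and $\rho=1-\alpha$, with $\alpha\ge0$. We take $h>0$, because changing the signs of $x$, $y$ and $h$ preserves (1). Constants may depend on $A,y,c,x(0),\tau$, but never on the gains $(\alpha,h)$.

Let $r(k)=Ax(k)-y$ and $\Delta(k)=x(k+1)-x(k)$. When $k$ is omitted, a superscript $+$ denotes the next iterate. For thresholds of either sign, there is $s=s(k)\in[-1,1]^n$ such that
$$
\Delta=-\tau A^\top r-\tau\lambda\odot s,\qquad s\odot x^+=|x^+|.\tag{2}
$$

**Problem 1.** For small gains, determine which point of $X$ is selected by (1).

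The answer involves the parameter
$$
T(\alpha,h)=\frac h\alpha\log\frac1\alpha,\qquad T(0,h)=\infty,
$$
and the nonnegative basis pursuit problem
$$
\min\{c^\top x:\ Ax=y,\ x\ge0\}.\tag{3}
$$
The following assumption is used only where stated.

**Assumption 1.** Problem (3) is feasible and has a unique solution $x^\star$.

### 2.1 Related literature

To our knowledge, the contraction argument of [1] is the only published analysis of I-ISTA. It concerns costs with one minimizer, so Problem 1 does not arise there.

Decreasing thresholds are analyzed in [3, 4, 5], and feedback control of a scalar threshold appears in [6]. These schemes treat both signs alike. Bregman dynamics [7] and multiplier controllers [8] also integrate the residual, but they feed it into a linear term.

The closest selection results concern overparametrized gradient flows, which are biased towards solutions of (3) [9, 10]. Their iterates are positive by construction, and optimality in (3) is obtained as the initialization tends to zero. Here the iterates can have any sign, and optimality is exact for fixed parameters.

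The flow of Sec. 3 is a variant of Dikin's affine scaling [11], whose continuous trajectories are studied in [12]. A box takes the place of Dikin's ellipsoid.

## 3 Proposed approach

We read the thresholds as dual variables of (3). The normalized thresholds $w(k)=\rho^{-k}\lambda(k)$ satisfy
$$
w^+=w+h\rho^{-k-1}A^\top r,\qquad\text{hence}\qquad w(k)\in c+R.\tag{4}
$$
The nonnegative points of $c+R$ are exactly the dual feasible slacks of (3).

We use two standard facts about the nonempty polyhedra $\Pi_b=\{z:Ez\le b\}$ with a fixed matrix $E$.

- **Hoffman's bound [13].** There is $L$, depending only on $E$, such that $\operatorname{dist}(z,\Pi_b)\le L\|[Ez-b]_+\|$.
- **Lipschitz projection [14].** The projection of a fixed point onto $\Pi_b$ is a globally Lipschitz function of $b$.

For $\lambda\ge0$, let $Q(\lambda)=\{r:|A^\top r|\le\lambda\}$. By linear programming duality,
$$
\nu(\lambda):=\min_{x\in X}\lambda^\top|x|=\max_{r\in Q(\lambda)}(-y^\top r).
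$$
Let $\mathcal M(\lambda)$ be the set of minimizers and $r_0(\lambda)$ the maximizer of least norm. Let $\hat r(\lambda)$ be the projection of $-y$ onto $Q(\lambda)$, which is the residual of the weighted Lasso. Part (b) below is a uniform version of exact regularization for linear programs [15].

**Lemma 1.**

(a) $\|\hat r(\lambda)\|^2\le-y^\top\hat r(\lambda)\le\nu(\lambda)$ and $\|r_0(\lambda)\|\le C\nu(\lambda)$.

(b) There is $\delta_0>0$ such that $\hat r(\lambda)=r_0(\lambda)$ whenever $\|\hat r(\lambda)\|<\delta_0$, and hence for all small $\lambda$. Both maps are Lipschitz on $\mathbb R^n_+$.

(c) If $\lambda(k)\ge0$, then $\|r(k)-\hat r(\lambda(k))\|\le C\|\Delta(k)\|$.

*Proof.* (a) The first two inequalities follow from $0\in Q(\lambda)$ and $\hat r\in Q(\lambda)$. For the last, apply Hoffman's bound at the origin to the system $|A^\top r|\le\lambda$, $y^\top r\le-\nu(\lambda)$.

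(b) The vector $-y-\hat r$ lies in the normal cone of $Q(\lambda)$ at $\hat r$. This cone is generated by signed columns of $A$, so it belongs to a finite family independent of $\lambda$. Choose $\delta_0$ below every positive distance from $-y$ to a cone of this family.

If $\|\hat r\|<\delta_0$, then $-y$ itself lies in the normal cone, so $\hat r$ maximizes $-y^\top r$. Since $\hat r$ also minimizes $\|r\|^2+2y^\top r$, it equals $r_0$. The map $\hat r$ is Lipschitz by [14]. The map $r_0$ is positively homogeneous and agrees with $\hat r$ near zero, so it is Lipschitz too.

(c) By (2), $\xi:=A^\top r^++\lambda\odot s=(A^\top A-\tau^{-1}I)\Delta$. The polyhedron $\{q:|A^\top q-\xi|\le\lambda\}$ contains $r^+$, and each of its points satisfies
$$
(-y-r^+)^\top(q-r^+)=-(x^+)^\top(A^\top q-\xi)-\lambda^\top|x^+|\le0.
$$
Thus $r^+$ is the projection of $-y$ onto it. By [14], $\|r^+-\hat r(\lambda)\|\le C\|\xi\|$. Finally, $r=r^+-A\Delta$. ∎

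Lemma 1 and (4) suggest that, in the time $t=hk$, small thresholds follow
$$
\dot v=A^\top r_0(v),\qquad v(0)=c.\tag{5}
$$
For any $z\in X$, this is steepest descent of the dual objective $z^\top v$ on $c+R$, subject to $|\dot v|\le v$. The solution is unique and global, with $e^{-t}c\le v(t)\le e^tc$. Set $M(t)=\mathcal M(v(t))$, so that $M(0)$ is the solution set of basis pursuit with weights $c$.

**Proposition 1.**

(a) If $t<t'$, $x\in M(t)$ and $x'\in M(t')$, then $c^\top x\le c^\top x'$.

(b) Under Assumption 1, there is $T^\star<\infty$ such that $M(t)=\{x^\star\}$ for $t>T^\star$, while $M(t)$ contains no nonnegative vector for $t<T^\star$.

(c) If (3) is infeasible, then $e^{-t}v(t)$ converges to a certificate of infeasibility: a vector $\xi\in R$ with $\xi\ge0$ and $\xi^\top z<0$ for $z\in X$.

*Proof.* The function $\psi(t)=(v(t)-c)^\top z$ does not depend on $z\in X$, and $\dot\psi=-\nu(v)$. For $x\in M(t)$ we have $-\dot v^\top x=v^\top|x|$ and $|\dot v|\le v$. Hence
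$$
\dot v_j=-v_j\operatorname{sign}x_j\quad\text{if }x_j\ne0,\qquad \dot v^\top|x|=-v^\top x=-c^\top x-\psi.\tag{6}
$$

Let $\mathcal B$ be the finite set of points of $X$ supported on linearly independent columns. Since $v>0$, the set $M(t)$ is the convex hull of $M(t)\cap\mathcal B$. Thus $\nu(v(t))$ is the minimum of the finitely many $C^1$ functions $v(t)^\top|x|$, $x\in\mathcal B$.

By (6), just after a time $t$, only points of $M(t)$ with the largest $c^\top x$ can be minimizers. Just before $t$, only those with the smallest can. Therefore the value of $c^\top x$ on $M(t)$ is a nondecreasing step function with finitely many jumps. This proves (a).

For large $t$, this value is a constant $\ell$. Put $\phi=\ell+\psi$, which equals $v^\top x$ on $M(t)$, and write $\nu=\nu(v(t))$. All active functions have derivative $-\phi$, so $\dot\nu=-\phi$ and $\dot\phi=-\nu$. Hence there are constants $p,q\ge0$ such that, for large $t$ and all $x\in M(t)$,
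$$
v^\top[x]_+=\frac{\nu+\phi}2=pe^{-t},\qquad v^\top[x]_-=\frac{\nu-\phi}2=qe^t.
$$

If some $z\in X$ is nonnegative, then $\psi\ge-c^\top z$. So $\phi=pe^{-t}-qe^t$ is bounded below, which forces $q=0$. Any nonnegative point of any $M(t)$ solves (3), since $v^\top x-c^\top x$ is constant on $X$.

Under Assumption 1, it follows that $T^\star=\min\{t\ge0:x^\star\in M(t)\}$ exists, and that no earlier $M(t)$ contains a nonnegative point. If $t>T^\star$ and $x\in M(t)$, part (a) gives
$$
v^\top x\ge v^\top x^\star\ge\nu=v^\top|x|.
$$
Thus $x\ge0$, and so $x=x^\star$. This proves (b).

If (3) is infeasible, then $q>0$. The vector $e^{-t}v(t)$ is nonincreasing, so it converges to some $\xi\ge0$ in $R$. Moreover, $\xi^\top z=\lim e^{-t}\phi=-q$. ∎

## 4 Convergence analysis

The estimate $x(k)$ can respond to the changing weights only while the remaining sum of the thresholds, of order $\rho^k/\alpha$, is large. This sum has order one at time $hk\approx T(\alpha,h)$. We now make this picture rigorous.

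### 4.1 Preliminary estimates

Let $z\in X$ and $e=x-z$. Insert (2) in $\|e^+\|^2=\|e\|^2-\|\Delta\|^2+2\Delta^\top e^+$. Using $-2r^\top r^+=\|A\Delta\|^2-\|r\|^2-\|r^+\|^2$ and $\tau\|A\|^2\le1$, we obtain
$$
\|e^+\|^2\le\|e\|^2-\tau\|r^+\|^2-2\tau(\lambda\odot s)^\top e^+.\tag{7}
$$
If $\lambda\ge0$, then $(\lambda\odot s)^\top e^+\ge\lambda^\top(|x^+|-|z|)$.

For $p,q,C\ge0$ and $\gamma>0$, we also use
$$
p^2+4\gamma p\le q^2+C\quad\Longrightarrow\quad p\le\max\Big\{\frac{C+\gamma^2}{2\gamma},\ q-\gamma\Big\}.\tag{8}
$$
Indeed, if $p$ exceeds the first entry, then $q^2\ge(p+\gamma)^2$.

**Lemma 2.** There is $C_0$ such that, for small $\alpha$ and all $k$,
$$
\|\lambda(k)\|+\|r(k)\|+\|\Delta(k)\|\le C_0\rho^ke^{C_0hk}.
$$

*Proof.* Let $\mu>0$ be the least eigenvalue of $AA^\top$. By (1) and (2),
$$
\|r^+\|\le(1-\tau\mu)\|r\|+\tau\|A\|\|\lambda\|,\qquad\|\lambda^+\|\le\rho\|\lambda\|+h\|A\|\|r\|.
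$$
For $\alpha\le\tau\mu/2$, the quantity $N=\max\{\|\lambda\|,\mu\|r\|/(2\|A\|)\}$ therefore satisfies $N^+\le(\rho+2h\|A\|^2/\mu)N$. Iterate, and bound $\Delta$ by (2). ∎

To treat all ratios $\alpha/h$, define $v_a$ for $0\le a<\infty$ by
$$
\dot v_a=e^{at}A^\top\hat r(e^{-at}v_a),\qquad v_a(0)=c,
$$
and let $v_\infty$ be the solution of (5). In every case $|\dot v_a|\le v_a$ and $v_a\in c+R$.

**Lemma 3.** Consider a sequence of gains tending to zero with $\alpha/h\to a\in[0,\infty]$. Fix $\Theta>0$ and $z\in X$. Set $\varepsilon_\Theta=\frac12e^{-\Theta}\min_jc_j$ and
$$
E_K=\max_{k\le K}\|w(k)-v_a(hk)\|,\qquad U_K=\max_{k\le K}\rho^{-k}\|x(k)-z\|.
$$
If $1\le K\le\Theta/h$ and $E_{K-1}\le\varepsilon_\Theta$, then, uniformly in $K$,
$$
\max_{k\le K}\|x(k)\|\le C,\qquad E_K\le C\sqrt{(\alpha+h)U_K}+o(1).\tag{9}
$$
In particular, if $K\le\Theta/h$ and $(\alpha+h)\rho^{-K}\to0$, then $E_K\to0$ and $x(0),\dots,x(K)$ are uniformly bounded.

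*Proof.* For $k<K$, all entries of $w(k)$ lie in $[\varepsilon_\Theta,C]$. By (7), either $\|e^+\|\le\|e\|$ or $w^\top|x^+|\le w^\top|z|$. This bounds the iterates.

Set
$$
F_k=\rho^{-2k}\Big(\tfrac12\|r(k)\|^2+\lambda(k)^\top(|x(k)|-|z|)\Big).
$$
Lemma 2 and $r=Ae$ give $|F_k|\le CU_K$ for $k\le K$. They also give $\|\lambda^+-\lambda\|\le C(\alpha+h)\rho^k$. Since $\lambda^\top(|x^+|-|x|)\le(\lambda\odot s)^\top\Delta$, equation (2) yields the descent inequality
$$
\tfrac12\|r^+\|^2+\lambda^\top|x^+|\le\tfrac12\|r\|^2+\lambda^\top|x|-\tfrac1{2\tau}\|\Delta\|^2.
$$
Consequently,
$$
\tfrac1{2\tau}\rho^{-2k}\|\Delta(k)\|^2\le F_k-\rho^2F_{k+1}+C(\alpha+h)U_K\le F_k-F_{k+1}+C'(\alpha+h)U_K.
$$
Summation and the Cauchy–Schwarz inequality give
$$
h\sum_{k<K}\rho^{-k}\|\Delta(k)\|\le C\sqrt{(\alpha+h)U_K}.\tag{10}
$$

The maps $G_k(v)=\rho^{-k-1}A^\top\hat r(\rho^kv)$ are uniformly Lipschitz and satisfy $|G_k(v)|\le v/\rho$. By (4) and Lemma 1(c),
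$$
w^+=w+hG_k(w)+O(h\rho^{-k}\|\Delta\|).
$$
For $t>0$ and $k=\lfloor t/h\rfloor$ we have $\rho^k\to e^{-at}$. Hence $G_k(v_a(hk))\to\dot v_a(t)$, where for $a=\infty$ we use Lemma 1(b). By dominated convergence,
$$
v_a(hk)=c+h\sum_{i<k}G_i(v_a(hi))+o(1)
$$
uniformly for $hk\le\Theta$. The discrete Gronwall inequality and (10) now prove (9). The last claim follows by induction from $E_0=0$, using $U_K\le C\rho^{-K}$. ∎

**Lemma 4.** Let $W$ be a compact set of positive vectors on which $\mathcal M$ has a constant value $M$. Put $d_k=\operatorname{dist}(x(k),M)$. There are $\varepsilon,\gamma,B>0$ with the following property for small $\alpha$. If $\operatorname{dist}(w(k),W)\le\varepsilon$ for $k_0\le k<K$, then
$$
d_K\le\max\Big\{B\rho^K,\ d_{k_0}-\gamma\sum_{k=k_0}^{K-1}\rho^k\Big\}.
$$

*Proof.* Fix $v\in W$. Hoffman's bound gives
$$
\operatorname{dist}(x,M)\le L\big(\|Ax-y\|+[v^\top|x|-\nu(v)]_+\big).
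$$
Also $v^\top|x|-\nu(v)\ge-r_0(v)^\top(Ax-y)$. So there are $0<\varepsilon<\min_jv_j$ and $D$ such that, for all $x$,
$$
v^\top|x|-\nu(v)\ge2\varepsilon\operatorname{dist}(x,M)-D\|Ax-y\|.
$$

Suppose $\|w(k)-v\|\le\varepsilon$. Let $z,z^+$ be the projections of $x,x^+$ onto $M$, and let $b=\|z^+-z\|$. Then
$$
d_{k+1}^2+b^2\le\|x^+-z\|^2\le(d_{k+1}+b)^2,
$$
so (7) gives
$$
d_{k+1}^2+b^2\le d_k^2-\tau\|r^+\|^2-2\tau\rho^k\big(\varepsilon d_{k+1}-\varepsilon b-D\|r^+\|\big).
$$
Completing the squares in $b$ and $\|r^+\|$, we get $d_{k+1}^2+2\tau\varepsilon\rho^kd_{k+1}\le d_k^2+C\rho^{2k}$. By (8), for suitable $B$ and $\gamma$,
$$
d_{k+1}\le\max\{\tfrac12B\rho^k,\ d_k-\gamma\rho^k\}.
$$
A finite cover makes the constants uniform on a neighborhood of $W$. The claim follows by induction once $\rho\ge\frac12$ and $B\alpha\le\gamma$. ∎

### 4.2 The selected solution

The first main result does not require Assumption 1.

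**Proposition 2.** Consider a sequence of gains with $\alpha\to0$ and $T(\alpha,h)\to T_0\in[0,\infty)$. For all but finitely many of them, I-ISTA converges to a point $x_\infty\in X$, and
$$
\operatorname{dist}(x_\infty,M(T_0))\to0.
$$

*Proof.* We have $h/\alpha\to0$. By Lemma 2, the increments $\Delta(k)$ are summable and $r(k)\to0$. Hence $x_\infty$ exists and lies in $X$.

For $\delta\in(0,1)$, set $k_\pm=\lceil(1\pm\delta)\alpha^{-1}\log(1/\alpha)\rceil$. Then $hk_\pm\to(1\pm\delta)T_0$ and $\rho^{k_\pm}\sim\alpha^{1\pm\delta}$. Since $(\alpha+h)\rho^{-k_-}\to0$, Lemma 3 shows that $x(k_-)$ is bounded and $w(k_-)\to v((1-\delta)T_0)$.

By (4) and Lemma 2, $w$ moves by at most $C\delta+o(1)$ between $k_-$ and $k_+$, with $C$ independent of $\delta$. For a small fixed $\delta$, Lemma 4 with $W=\{v(T_0)\}$ therefore applies on this interval. Since
$$
\sum_{k=k_-}^{k_+-1}\rho^k\sim\alpha^{-\delta}\to\infty,
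$$
it gives $\operatorname{dist}(x(k_+),M(T_0))\le B\rho^{k_+}$. Finally, Lemma 2 gives $\|x_\infty-x(k_+)\|\le C\rho^{k_+}/\alpha=O(\alpha^\delta)$. ∎

### 4.3 Exact convergence above the threshold

The second main result concerns fixed gains and an infinite horizon.

**Proposition 3.** Let Assumption 1 hold. For every $\delta>0$ there is $\varepsilon_0>0$ such that the following holds for $0<h\le\varepsilon_0$ and $0\le\alpha\le\varepsilon_0$.

(a) If $T(\alpha,h)\ge T^\star+\delta$, then
$$
\|x(k)-x^\star\|=o\big((1-\alpha-h)^k\big)\qquad\text{as }k\to\infty,
$$
and $\operatorname{supp}x(k)=\operatorname{supp}x^\star$ for all large $k$. Moreover, $w(k)$ converges to a dual optimal slack of (3) that is positive exactly where $x^\star$ vanishes.

(b) If $T(\alpha,h)\le T^\star-\delta$, then $x(k)$ converges to a point with a negative entry.

*Proof.* If (b) failed along gains tending to zero, a subsequence would have $T(\alpha,h)\to T_0<T^\star$. This contradicts Proposition 2, because the compact set $M(T_0)$ is disjoint from $\mathbb R^n_+$.

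For (a), it suffices to treat a sequence of gains tending to zero, with $T(\alpha,h)\ge T^\star+\delta$ and $\alpha/h\to a\in[0,\infty]$. We prove the claims for all but finitely many of its terms. Write $v=v_a$. Let $P=\operatorname{supp}x^\star$ and let $Z$ be its complement.

**Step 1: the limiting curve.** We claim that there are $0<t_0<t_1$ with
$$
\dot v=A^\top r_0(v)\ \text{ and }\ \mathcal M(v)=\{x^\star\}\ \text{ on }[t_0,\infty),\qquad(\alpha+h)\rho^{-t_1/h}\to0.\tag{11}
$$
If $a=\infty$, take $T^\star<t_0<t_1<T^\star+\delta$. Then eventually $h\le\alpha$, and $\rho^{-t_1/h}\le\alpha^{-t_1/(T^\star+\delta)+o(1)}$.

If $a<\infty$, the last condition in (11) holds for every $t_1$. Lemma 1(a,b) gives
$$
-\frac d{dt}v^\top x^\star=-e^{at}y^\top\hat r(e^{-at}v)\ge\min\{\nu(v),\delta_0^2\}.
$$
The right side is integrable, since $v^\top x^\star\ge0$. As $e^t\nu(v(t))$ is nondecreasing, it follows that $\nu(v(t))\to0$. By Lemma 1(a,b), eventually $\dot v=A^\top r_0(v)$. Now apply Proposition 1(b) with $c$ replaced by a late value of $v$. This changes the objective of (3) only by a constant on $X$, so (11) follows.

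By (6), $\dot v_P=-v_P$ on $[t_0,\infty)$. Thus $\Lambda=e^t\|v_P(t)\|$ is constant there, and Lemma 1(a) gives $\|\dot v\|=O(e^{-t})$. Hence $v(t)$ converges to some $\bar v\in c+R$, with $\bar v\ge0$ and $\bar v_P=0$.

**Step 2: tracking on bounded intervals.** Fix $\Theta>t_1$, and take $z=x^\star$ in Lemma 3. Put $K_0=\lceil t_0/h\rceil$ and $K_1=\lfloor t_1/h\rfloor$. By (11) and Lemma 3, $E_{K_1}\to0$ and the iterates up to $K_1$ are bounded. Also,
$$
\sum_{k=K_0}^{K_1-1}\rho^k\ge(K_1-K_0)\rho^{K_1}\to\infty.
$$

Apply Lemma 4 to $W=v([t_0,\Theta])$. If $K_1<K\le\Theta/h$ and $E_{K-1}\le\min\{\varepsilon,\varepsilon_\Theta\}$, it gives
$$
\|x(k)-x^\star\|\le B\rho^k\qquad(K_1\le k\le K).\tag{12}
$$
Then $U_K\le\max\{B,C\rho^{-K_1}\}$, so (9) gives $E_K=o(1)$ uniformly in $K$. By induction, (12) and $E_K\to0$ hold for $K=\lfloor\Theta/h\rfloor$.

The constant $B$ depends on $\Theta$. We next derive estimates that do not.

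**Step 3: a uniform dual certificate.** Set
$$
\sigma=\rho-h,\qquad\theta_k=(\rho/\sigma)^k,\qquad u(k)=\sigma^{-k}(x(k)-x^\star),\qquad\omega(k)=\sigma^{-k}\lambda(k)=\theta_kw(k).
$$
Let $\kappa=\frac12\min_jc_j$. Call the index $k$ *regular* if
$$
\|\omega_P\|\le\Lambda+1,\qquad\omega_Z\ge\kappa\mathbf 1,\qquad w_Z\ge\tfrac23\bar v_Z.\tag{13}
$$

Every solvable linear program has a strictly complementary primal-dual solution [16]. By Assumption 1, there is therefore $\hat v\in c+R$ with $\hat v_P=0$ and $\hat v_Z>0$. Fix $\zeta\in(0,1)$ with $\zeta\hat v\le\frac\kappa4\mathbf 1$. At a regular index, consider
$$
g=\omega-(\theta_k-\zeta)\bar v-\zeta\hat v.
$$
By (4), $g\in R$. On $Z$ we have $\omega-g\ge\zeta\hat v$ and $\omega+g\ge\frac12\omega-\zeta\hat v\ge\zeta\hat v$. Hence $g$ solves the system
$$
g\in R,\qquad g_P=\omega_P,\qquad|g_Z|\le\omega_Z-\zeta\hat v_Z.
$$
The origin can violate only the middle constraint. By Hoffman's bound, we may replace $g$ by a solution with $\|g\|\le C(\Lambda+1)$.

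Uniqueness of $x^\star$ makes the columns indexed by $P$ linearly independent, so
$$
\|p\|\le C(\|Ap\|+\|p_Z\|)\qquad\text{for all }p\in\mathbb R^n.\tag{14}
$$
Since $g\in R$ is bounded, $|g^\top p|\le C\|Ap\|$. Thus there are constants $\gamma_0,D>0$ such that, at every regular index,
$$
\omega_P^\top p_P+\omega_Z^\top|p_Z|\ge g^\top p+\zeta\hat v^\top|p|\ge\gamma_0\|p\|-D\|Ap\|.\tag{15}
$$

If $\lambda_P\ge0$ or $x_P^+>0$, then (7), written for $p=\sigma u^+$, gives
$$
\|p\|^2\le\|u\|^2-\tau\|Ap\|^2-2\tau\big(\omega_P^\top p_P+\omega_Z^\top|p_Z|\big).\tag{16}
$$
If the index is also regular, (15) yields $\|p\|^2+2\tau\gamma_0\|p\|\le\|u\|^2+\tau D^2$. By (8),
$$
\sigma\|u^+\|\le\max\{\tfrac12B_*,\ \|u\|-\gamma_*\},\tag{17}
$$
where $B_*,\gamma_*>0$ depend neither on the index nor on the gains.

**Step 4: entry into a bounded region.** Fix $t_2>t_1$ so large that
$$
\begin{aligned}
v_j(t_2)-\|A\|^2B_*e^{-t_2}&>\tfrac23\bar v_j&&\text{whenever }\bar v_j>0,\\
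\big(B_*+\tau(\Lambda+1)\big)e^{-t_2}&<x_j^\star&&\text{for }j\in P.
\end{aligned}\tag{18}
$$
Use Step 2 with $\Theta=t_2+1$. If $hk\to t_2$, then $w(k)\to v(t_2)$ and $\omega(k)\to e^{t_2}v(t_2)\ge c$. Such indices are eventually regular and have $\lambda(k)>0$.

By (12), $u(\lceil t_2/h\rceil)$ is bounded along the sequence of gains. Since $\sigma\to1$, (17) then gives $\|u^+\|\le\max\{B_*,\|u\|-\gamma_*/2\}$ at the following steps. After a bounded number of steps, we reach an index $k_2\ge t_2/h$ with $\|u(k_2)\|\le B_*$ and $hk_2\to t_2$.

**Step 5: invariance for all later times.** We show by induction that every $k\ge k_2$ is regular and has $\|u(k)\|\le B_*$. All smallness conditions on the gains below are independent of $k$.

Assume the claim from $k_2$ up to the current index. At each of these indices, $e^+=(I-\tau A^\top A)e-\tau\lambda\odot s$ and $\sigma^k\le e^{-t_2}$. The second line of (18) therefore gives $x_P^+>0$. So $s_P=\mathbf 1$, and (16) and (17) hold even if some thresholds on $P$ are negative. In particular, $\|u^+\|\le B_*$ for small gains.

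Eliminating $A^\top r$ between (1) and (2) gives
$$
\lambda^+=\sigma\lambda+h(\mathbf 1-s)\odot\lambda-(h/\tau)\Delta.
$$
Put $b=h/(\tau\sigma)$, $\beta=b(1-\sigma)$ and $\eta=\omega+bu$. The last equation becomes
$$
\eta^+=\eta+\tau b(\mathbf 1-s)\odot\omega+\beta u^+.\tag{19}
$$
We now check the three conditions (13) at the next index.

*The bound on $\omega_P$.* We have $\omega_Z^\top|u_Z^+|\ge\kappa\|u_Z^+\|^2/B_*$. Together with (14) and (16), this gives a constant $\chi>0$ such that
$$
2\tau\sigma\,\omega_P^\top u_P^+\le\|u\|^2-(\sigma^2+\chi)\|u^+\|^2.
$$
By (19), $\eta_P^+=\eta_P+\beta u_P^+$. Therefore
$$
\begin{aligned}
\frac{\tau\sigma}\beta\big(\|\eta_P^+\|^2-\|\eta_P\|^2\big)&=2\tau\sigma\,\omega_P^\top u_P^++2h\,u_P^\top u_P^++h(1-\sigma)\|u_P^+\|^2\\
&\le(1+h)\|u\|^2-(\sigma^2+\chi-2h)\|u^+\|^2.
\end{aligned}
$$
For small gains, $\sigma^2+\chi-2h\ge1+h+\chi/2$. Hence
$$
V=\|\eta_P\|^2+\frac{\beta(1+h)}{\tau\sigma}\|u\|^2\qquad\text{satisfies}\qquad V^+\le V-\frac{\beta\chi}{2\tau\sigma}\|u^+\|^2.\tag{20}
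$$
Since $V(k_2)=\Lambda^2+o(1)$, we obtain $\|\omega_P^+\|\le\sqrt{V(k_2)}+bB_*\le\Lambda+1$.

*The bound on $\omega_Z$.* Let $j\in Z$. If $u_j^+\ge0$, then (19) gives $\eta_j^+\ge\eta_j$. If $u_j^+<0$, then $s_j=-1$, and for small gains
$$
\eta_j^+-\eta_j\ge b\big(2\tau\kappa-(1-\sigma)B_*\big)\ge0.
$$
Thus $\eta_j$ is nondecreasing, and $\omega_j^+\ge\omega_j(k_2)-2bB_*\ge\kappa$.

*The bound on $w_Z$.* By (4),
$$
\|w^+-w(k_2)\|\le\|A\|^2B_*\,\frac h\rho\sum_{i\ge k_2}\theta_i^{-1}=\frac{\|A\|^2B_*}{\theta_{k_2}}.\tag{21}
$$
Since $\theta_{k_2}\to e^{t_2}$, the first line of (18) gives $w_j^+\ge\frac23\bar v_j$ when $\bar v_j>0$. For the other $j\in Z$, this follows from $\omega_j^+\ge\kappa$. The induction is complete.

**Step 6: conclusion.** Now fix the gains and let $k\to\infty$. By (20), $\sum_k\|u(k)\|^2<\infty$. So $u(k)\to0$, which is the stated rate.

For $j\in Z$ and large $k$,
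$$
|x_j-\tau\nabla_jf(x)|\le\sigma^k\|u\|<\tau\kappa\sigma^k\le\tau\lambda_j,
$$
and hence $x_j^+=0$. This identifies the support.

The summation in (21) shows that $w(k)$ has a limit $w_\infty\in c+R$, with
$$
\|\theta_kw_\infty-\omega(k)\|\le\|A\|^2\sup_{i\ge k}\|u(i)\|\to0.
$$
Since $\theta_k\to\infty$, (13) forces $w_\infty$ to vanish on $P$ and to be positive on $Z$. It is dual optimal by complementary slackness. ∎

**Remark 1.** Proposition 3(a) does not need the condition $\alpha>|k_i|$ of [1, Lemma 1]. For every $a_0<\infty$, it covers all sufficiently small gains with $0\le\alpha\le a_0k_i$. For $\alpha=0$, the thresholds themselves converge: to zero on the support, and to positive values elsewhere. The pure integrator thus removes the shrinkage bias while continuing to enforce sparsity.

## 5 Recovery results

### 5.1 An explicit threshold

Take $A=(2,\,-1)$, $y=-2$ and $c=(1,1)^\top$. Basis pursuit selects $(-1,0)^\top$, while $x^\star=(0,2)^\top$. Here $r_0(v)=\min\{v_1/2,v_2\}$, so (5) gives $v_1=e^t$ and $v_2=(3-e^t)/2$ until $v_1=2v_2$. Hence $T^\star=\log\frac32$.

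As the gains vanish with $T$ fixed below this value, the output tends to $(-1,0)^\top$. With $T$ fixed above it, the output is eventually exactly $(0,2)^\top$.

### 5.2 Gaussian measurements

Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $m<n$. Let $c$ have equal entries, and let $y=A\tilde x$.

**Corollary 1.** With probability at least $1-2^{1-n}\sum_{j=0}^{m-1}\binom{n-1}{j}$, Assumption 1 holds for every $\tilde x$. This probability tends to one if $n\to\infty$ and $\limsup m/n<\frac12$.

On this event, suppose that $\tilde x$ has a negative entry and that the gains are as in Proposition 3(a). Then $\|x_\infty-\tilde x\|\ge\|[\tilde x]_-\|$, and $x_\infty$ has at least $m+1-\|\tilde x\|_0$ nonzero entries outside the support of $\tilde x$.

*Proof.* By Wendel's theorem [17], the stated expression is the probability that no closed half-space through the origin contains all the columns. Its limit follows from the law of large numbers for the binomial distribution. On this event the columns positively span $\mathbb R^m$, so (3) is feasible for every $y$.

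Almost surely, any $m$ columns are linearly independent and no $m+1$ lie on an affine hyperplane. A dual optimal slack then has at most $m$ zeros. Every solution of (3) is supported on these zeros, so the solution is unique.

Proposition 3(a) gives $x_\infty=x^\star\ge0$, which implies the error bound. Finally, $x^\star-\tilde x$ is a nonzero vector of $\ker A$, so it has at least $m+1$ nonzero entries. ∎

Even $\tilde x=(-1,0,\dots,0)^\top$ is lost in this regime, although basis pursuit recovers it with high probability from $O(\log n)$ measurements [19].

For nonnegative signals, the effect is favorable. I-ISTA recovers $\tilde x$ whenever it is the unique solution of (3). It therefore attains the Donoho–Tanner threshold for nonnegative signals [18], which allows more nonzero entries than the threshold of signed basis pursuit.

The underdetermined experiment of [1] has $m/n=3/4$ and $T\approx0.2$. It lies outside the range $m/n<\frac12$, so its success is compatible with Corollary 1.

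### 5.3 Removing the sign preference

**Corollary 2.** Suppose that $x^\circ$ is the unique minimizer of $c^\top|x|$ on $X$. Run I-ISTA with matrix $[A,-A]$, initial thresholds $(c,c)$ and $\tau\le\frac12\|A\|^{-2}$, and denote the iterates by $(p(k),q(k))$. Fix $\delta>0$. For all sufficiently small gains with $T(\alpha,h)\ge\delta$,
$$
\|p(k)-q(k)-x^\circ\|=o\big((1-\alpha-h)^k\big),
$$
and $p(k)-q(k)$ has the sign pattern of $x^\circ$ for all large $k$.

*Proof.* For the enlarged system, (3) has the unique solution $([x^\circ]_+,[x^\circ]_-)$. This point also minimizes $c^\top|p|+c^\top|q|$ without sign constraints, so $T^\star=0$. Apply Proposition 3(a). ∎

## 6 Conclusions

For small gains, the integral action of I-ISTA runs an interior-point flow on the dual of nonnegative basis pursuit. The leakage freezes the estimate at time $(k_i/\alpha)\log(1/\alpha)$ of this flow. This determines the selected solution and gives a sharp threshold for exact convergence to the nonnegative one.

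Two questions remain open. The bound $\varepsilon_0$ on the gains depends on the instance and is not explicit, and it would be useful to know how it scales with the dimension. Moreover, when (3) is infeasible, Proposition 2 covers every finite $T$ but not the regime $T\to\infty$.
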